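# Convergence of batch approximated score-based variational inference for non-Gaussian targets at any batchsize

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian approximation to a posterior can be fitted by matching gradients of log densities on a random batch of samples. Chen, Nott and Tan proposed an algorithm of this kind, SDb, and proved that its natural gradient version converges when the target is Gaussian and the batch is infinite. We remove both assumptions. First, for smooth strongly log-concave targets whose Hessian varies little on the scale of the posterior, we show that the algorithm has a unique fixed point, which attracts every initial value at a dimension-free exponential rate. The condition number can be arbitrary. Second, we prove convergence with high probability for every batchsize, including one, without projecting or clipping the iterates. Third, we show that smoothness and strong log-concavity alone do not ensure a unique fixed point. Finally, we prove convergence of the sparse Cholesky implementation, with Euclidean gradients and elementwise stepsizes, for targets in a neighborhood of a Gaussian.

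## 1. Introduction

Posterior distributions are seldom available in closed form, and sampling from them can be expensive. Variational inference (VI) instead searches a tractable family, often the Gaussian family, for a density close to the posterior. The search is usually stochastic, so it matters whether the iterates settle down and whether their limit depends on the starting point.

For the Kullback-Leibler divergence (KLD), much is known. Lambert et al. (2022) and Domke et al. (2023) give rates for strongly log-concave targets in Wasserstein and Euclidean geometry. For natural gradients, Guilmeau et al. (2026) analyze projected stochastic updates, and Lai and Chen (2026) obtain global affine invariant rates. These analyses rely on unbiased gradients of a fixed objective. Tyurin (2026) also works with a fixed objective, the reverse Fisher divergence, in fitting the means of a Gaussian mixture.

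Several score-based methods work differently, because they ignore the dependence of the samples on the variational parameters. Their objective therefore changes at each iteration. Examples are Gaussian score matching (Modi et al., 2023), batch and match (BaM; Cai et al., 2024) and SDb (Chen et al., 2025). The convergence theorems in the last two papers require a Gaussian target and an infinite batch. Cai et al. (2025) analyze a related scheme for the weights of a product of experts.

### 1.1 Batch approximated score-based divergence

Let $f(\theta)=-\log\{p(y|\theta)p(\theta)\}$ for $\theta\in\mathbb R^d$. The variational density is $q_\lambda=\mathrm N(\mu,\Sigma)$, where $\lambda=(\mu,\Omega)$ and $\Omega=\Sigma^{-1}$. At iteration $t$, SDb draws $\theta_1,\dots,\theta_B$ independently from $q_{\lambda_t}$ and takes a gradient step on

$$\hat S_t(\lambda)=\frac1B\sum_{i=1}^B\|\nabla f(\theta_i)-\Omega(\theta_i-\mu)\|_\Sigma^2,\qquad \|z\|_\Sigma^2=z^\top\Sigma z. \tag{1}$$

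Let $\rho_t$ be the stepsize, and put $\gamma_t=2\rho_t$ and $\tau_t=\sum_{s<t}\gamma_s$. With $g_i=\nabla f(\theta_i)$ and $\tilde g_i=\Omega_t(\theta_i-\mu_t)$, the natural gradient updates of Chen et al. (2025) are

$$\Omega_{t+1}=\Omega_t+\frac{\gamma_t}B\sum_{i=1}^B(g_ig_i^\top-\tilde g_i\tilde g_i^\top),\qquad
\mu_{t+1}=\mu_t-\frac{\gamma_t}B\,\Omega_{t+1}^{-1}\sum_{i=1}^B(g_i-\tilde g_i). \tag{2}$$

Let $m(\lambda)$ and $\Gamma(\lambda)$ be the mean and covariance of $\nabla f(\theta)$ under $q_\lambda$. As $B\to\infty$, (2) becomes $\lambda_{t+1}=\Phi_{\gamma_t}(\lambda_t)$, where

$$\Phi_\gamma(\lambda)=\big(\mu-\gamma F_\gamma(\lambda)^{-1}m,\ F_\gamma(\lambda)\big),\qquad F_\gamma(\lambda)=(1-\gamma)\Omega+\gamma(\Gamma+mm^\top). \tag{3}$$

The fixed points are the solutions of

$$m(\lambda)=0,\qquad \Gamma(\lambda)=\Omega. \tag{4}$$

Theorem 4 of Chen et al. (2025) shows that (3) converges for a Gaussian target and a constant stepsize $\rho<1/4$. Those authors leave non-Gaussian targets and finite batches as an open problem. They also note that their implementation differs from (2), since it updates a Cholesky factor using Euclidean gradients and adaptive stepsizes.

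This article makes four contributions. Theorem 1 extends their result to a class of non-Gaussian targets defined by a dimension-free condition. Theorem 2 covers every finite batchsize on the same class. Theorem 3 shows that a condition beyond strong log-concavity is needed. Theorem 4 treats the sparse Cholesky implementation on a smaller class of targets. We know of no earlier convergence theorem for SDb with either a non-Gaussian target or a finite batch.

Section 2 studies natural gradient updates and Section 3 sparse approximations. Section 4 gives examples and Section 5 concludes. The theorems are proved in the supplement.

## 2. Convergence for non-Gaussian target

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Suppose that $H=\nabla^2f$ is continuous and that, for some $\Lambda\succ0$ and $\kappa\ge1$,

$$\Lambda\preceq H(\theta)\preceq\kappa\Lambda\quad\text{for all }\theta. \tag{5}$$

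The algorithm is not given $\Lambda$. We measure the local variation of the Hessian by

$$\eta=\sup_{\mu\in\mathbb R^d,\ 0\preceq\Sigma\preceq2\Lambda^{-1}}\Big[\mathrm E_{\theta\sim\mathrm N(\mu,\Sigma)}\big\|\Lambda^{-1/2}\{H(\theta)-H(\mu)\}\Lambda^{-1/2}\big\|^4\Big]^{1/4}. \tag{6}$$

A Gaussian target with precision $\Lambda$ has $\kappa=1$ and $\eta=0$. A small $\eta$ still allows the curvature to change by the full factor $\kappa$ along the path of the algorithm.

Let $b(A,A')$ be the Bures distance, that is, the 2-Wasserstein distance between $\mathrm N(0,A)$ and $\mathrm N(0,A')$. The error relative to a fixed point $\lambda_*=(\mu_*,\Omega_*)$ is

$$\mathcal E(\lambda)=\|\Lambda^{1/2}(\mu-\mu_*)\|+b\big(\Lambda^{-1/2}\Omega\Lambda^{-1/2},\Lambda^{-1/2}\Omega_*\Lambda^{-1/2}\big).$$

Since $\|A-A'\|_F\le b(A,A')\{2\|A'\|^{1/2}+b(A,A')\}$, this controls the normalized errors used by Chen et al. (2025).

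Throughout, $C_\kappa=(2\kappa)^{k_0}$, where $k_0$ is a sufficiently large absolute constant.

### 2.1 Infinite batchsize

**Theorem 1.** *Suppose (5) holds and $\eta\le1/C_\kappa$.*

*(i) Equation (4) has exactly one solution $\lambda_*$, and $\|\Lambda^{-1/2}\{\Omega_*-H(\mu_*)\}\Lambda^{-1/2}\|\le C_\kappa\eta$.*

*(ii) For every $\mu_0$ and $\Omega_0\succ0$ there is $L\ge1$ such that, for all stepsizes $0<\rho_t\le1/(4\kappa^2)$, the iterates of (3) satisfy*

$$\mathcal E(\lambda_t)^2\le C_\kappa L^2\exp\{-(\tau_t-C_\kappa L^2)_+/C_\kappa\}.$$

*If $\Sigma_0\preceq\frac32\Lambda^{-1}$, one can take $L=1+\mathcal E(\lambda_0)$.*

The case $\kappa=1$ contains Theorem 4 of Chen et al. (2025), with its whole range of stepsizes.

The delay of order $L^2$ cannot be shortened. Take the target $\mathrm N(0,1)$ and $\Omega_0=1$. Then $1\le\Omega_t\le1+\mu_0^2$, and

$$\frac{\mu_t^2-\mu_{t+1}^2}2\le\frac{\gamma_t\mu_t^2}{\Omega_{t+1}}\le1-\frac{(1-\gamma_t)\Omega_t}{\Omega_{t+1}}\le\log\frac{\Omega_{t+1}}{\Omega_t}+2\gamma_t.$$

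Summing gives $\mu_t^2\ge\mu_0^2-2\log(1+\mu_0^2)-4\tau_t$.

### 2.2 Finite batchsize

A theorem about (2) must allow an exceptional event. For the target $\mathrm N(0,1)$ and $\lambda_0=(0,2)$, the first update is $\Omega_1=2-3\rho_0\chi_B^2/B$, which is negative with positive probability.

**Theorem 2.** *In the setting of Theorem 1, run (2) with any $B\ge1$ and deterministic stepsizes $0<\rho_t\le\bar\rho\le1/(4\kappa^2)$. There is a stopping time $\sigma$ such that $\Omega_t\succ0$ for $t<\sigma$ and, for all $t$,*

$$\mathrm P(\sigma\le t)\le\frac KB\Big(\bar\rho+d\eta^2\sum_{s<t}\rho_s^2\Big), \tag{7}$$

$$\mathrm E\big[\mathcal E(\lambda_t)^2\,1_{\{t<\sigma\}}\big]\le C_\kappa L^2e^{-(\tau_t-C_\kappa L^2)_+/C_\kappa}+\frac{Kd\eta^2}B\sum_{s<t}\rho_s^2\,e^{-(\tau_t-\tau_s)/C_\kappa}. \tag{8}$$

*Here $K$ depends only on the target and $\lambda_0$. If $\Sigma_0\preceq\frac32\Lambda^{-1}$, one can take $K=C_\kappa dL^{14}$. If $\sum\rho_t=\infty$, and either $\eta=0$ or $\sum\rho_t^2<\infty$, then $\lambda_t\to\lambda_*$ almost surely on $\{\sigma=\infty\}$.*

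For a Gaussian target, the terms containing $\eta$ vanish. A constant stepsize $\rho$ then gives exponential convergence to the exact posterior, outside an event of probability at most $K\rho/B$. The reason is that the gradient noise vanishes at the solution, as in the analysis of Kim et al. (2024) for KLD.

For a non-Gaussian target, take $\rho_t=C_\kappa/(t+t_0)$ with $t_0\ge4\kappa^2C_\kappa$. Then $e^{-(\tau_t-\tau_s)/C_\kappa}\le(s+t_0)^2/(t+t_0)^2$. The exceptional event has probability $O(1/t_0)$, and (8) is at most

$$\frac{C_\kappa^2Kd\eta^2}{B(t+t_0)}+O(t^{-2}).$$

Thus one sample per iteration suffices, and the limit does not depend on $B$.

### 2.3 Interpretation and role of the assumptions

For a Gaussian target, (3) is an explicit matrix recursion whose eigenvalues can be bounded directly (Cai et al., 2024; Chen et al., 2025). No such recursion is available in general. Moreover, far from $\mu_*$ the term $mm^\top$ inflates the precision, and the mean approaches $\mu_*$ at a speed of only about $1/\|\mu_t-\mu_*\|$. A small but fixed error could overwhelm this drift.

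Our proof uses two facts. With the mean frozen, the precision update contracts in a Bures distance adapted to the local Hessian. Also, $\Omega_t$ eventually lies within a bounded distance of $w_tw_t^\top$, where $w_t$ is a moving average of past gradients. Together they show that the effect of non-Gaussianity is proportional to the speed of the mean itself. We combine the estimates by a small gain argument, in the spirit of Jiang et al. (1994).

For KLD, condition (5) alone gives a unique stationary Gaussian (Lambert et al., 2022). This fails for SDb, so the assumption on $\eta$ cannot simply be dropped.

**Theorem 3.** *For every $d\ge2$, there is a target satisfying (5) for which (4) has at least two solutions.*

## 3. Sparse Gaussian variational approximations

Algorithm 2 of Chen et al. (2025) writes $\Omega=TT^\top$, with $T$ lower triangular and supported on a set $\mathcal S$ of positions that contains the diagonal. We assume that

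$$(i,k),(j,k)\in\mathcal S\ \text{ and }\ i>j\quad\Longrightarrow\quad(i,j)\in\mathcal S.$$

This holds for full and diagonal factors. It also holds for the block banded factors with dense final rows that are used for hierarchical models. Let $\mathcal L$ be the space of symmetric matrices whose lower triangle is supported on $\mathcal S$.

Let $x$ collect $\mu$, the $\log T_{ii}$ and the free off-diagonal entries of $T$. The update is

$$x_{t+1}=x_t-\mathsf R_t\nabla_x\hat S_t(x_t). \tag{9}$$

We allow $\mathsf R_t$ to be any diagonal matrix that is computed from earlier batches and has entries in $[\rho_t/r,\rho_t]$, where $\rho_t$ is deterministic and $r\ge1$.

**Theorem 4.** *Fix $\nu\in\mathbb R^d$, a positive definite $\Lambda\in\mathcal L$, an initial value $x_0$, $r\ge1$ and $\alpha\in(0,1)$. Let $x_*$ be the parameter of $\mathrm N(\nu,\Lambda^{-1})$. There are $\delta_0,\bar\rho,c,C>0$ with the following property.*

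*Suppose the target has mode $\nu$ and a continuous Hessian with $\delta=\sup_\theta\|H(\theta)-\Lambda\|\le\delta_0$. Then there is a point $x_f$ with $\|x_f-x_*\|\le C\delta$ such that, for every $B\ge1$ and all stepsizes with $\rho_t\le\bar\rho$, some stopping time $\sigma$ satisfies*

$$\mathrm P(\sigma\le t)\le\alpha+C\delta^2\sum_{s<t}\rho_s^2,$$

$$\mathrm E\big[\|x_t-x_f\|^21_{\{t<\sigma\}}\big]\le Ce^{-c\tau_t}+C\delta^2\sum_{s<t}\rho_s^2e^{-c(\tau_t-\tau_s)}.$$

*If $\sum\rho_t=\infty$, and either $\delta=0$ or $\sum\rho_t^2<\infty$, then $x_t\to x_f$ almost surely on $\{\sigma=\infty\}$.*

The key observation is that, for a Gaussian target, the biased gradient in $T$ is an unbiased gradient of a different, explicit function. Unlike the threshold on $\eta$ in Section 2, the threshold $\delta_0$ depends on the dimension and the initial value.

## 4. Applications

### 4.1 Targets with small condition number

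By (5), $\eta\le\kappa-1$. Theorems 1 and 2 therefore apply in every dimension whenever $\kappa\le1+4^{-k_0}$, with no assumption on third derivatives. This includes affine images of the product of $d$ copies of a fixed non-Gaussian density with such a $\kappa$. The departure from normality in each coordinate need not shrink as $d$ grows.

### 4.2 Regression with non-Gaussian errors

Let

$$f(\theta)=\sum_{i=1}^n\psi_i(X_i^\top\theta)+\tfrac12\theta^\top\Lambda_0\theta,$$

where $\Lambda_0\succeq0$, $1\le\psi_i''\le\kappa$ and each $\psi_i''$ is $M$-Lipschitz. For example, linear regression with the skewed error density $2\phi(u)/(1+e^{-au})$, where $\phi$ is the standard normal density, has $\kappa=1+a^2/4$ and $M\le|a|^3$.

Suppose $\Lambda=\sum_iX_iX_i^\top+\Lambda_0\succ0$, and let $h_{\max}=\max_iX_i^\top\Lambda^{-1}X_i$ be the largest leverage. Then (5) holds, and the norm inside (6) is at most $M\max_i|X_i^\top(\theta-\mu)|$. Each $X_i^\top(\theta-\mu)$ is a centered Gaussian with variance at most $2h_{\max}$. Hence, for an absolute constant $C$,

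$$\eta\le CM\sqrt{h_{\max}\log(2n)}.$$

For designs with $h_{\max}=O(d/n)$, Theorems 1 and 2 thus apply at any fixed skewness once $n/(d\log n)$ exceeds a constant.

## 5. Conclusion

We have shown that natural gradient SDb converges from any initial value and at any batchsize, for strongly log-concave targets with slowly varying Hessian. The sparse Cholesky implementation converges on a neighborhood of the Gaussian targets.

Some questions remain. We have not optimized the powers of $\kappa$ and $L$, and we have no dimension-free version of Theorem 4. Adadelta itself is not covered, because its stepsize uses the current batch. Our conditions also exclude logistic regression with a fixed vague prior and large $n$, where $\kappa$ grows with $n$. Finally, we have not studied the batch approximated Fisher divergence.

## References

Bhatia, R., Jain, T. and Lim, Y. (2019). On the Bures–Wasserstein distance between positive definite matrices. *Expo. Math.* 37, 165–191.

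Cai, D., Gower, R. M., Blei, D. M. and Saul, L. K. (2025). Fisher meets Feynman: score-based variational inference with a product of experts. arXiv:2510.21598.

Cai, D., Modi, C., Pillaud-Vivien, L., Margossian, C. C., Gower, R. M., Blei, D. M. and Saul, L. K. (2024). Batch and match: black-box variational inference with a score-based divergence. *ICML*.

Chen, A., Nott, D. J. and Tan, L. S. L. (2025). Weighted Fisher divergence for high-dimensional Gaussian variational inference. arXiv:2503.04246, revised version.

Domke, J., Garrigos, G. and Gower, R. (2023). Provable convergence guarantees for black-box variational inference. *NeurIPS*.

Guilmeau, T., Hendrikx, H. and Forbes, F. (2026). Convergence of projected stochastic natural gradient variational inference for various step size and sample or batch size schedules. *AISTATS*.

Jiang, Z.-P., Teel, A. R. and Praly, L. (1994). Small-gain theorem for ISS systems and applications. *Math. Control Signals Systems* 7, 95–120.

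Kim, K., Ma, Y. and Gardner, J. R. (2024). Linear convergence of black-box variational inference: should we stick the landing? *AISTATS*.

Kulpa, W. (1997). The Poincaré–Miranda theorem. *Amer. Math. Monthly* 104, 545–550.

Kushner, H. J. and Yin, G. G. (2003). *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. Springer.

Lai, Z. and Chen, Y. (2026). Affine invariant convergence of Fisher–Rao gradient flows and their discretizations for Gaussian variational inference. arXiv:2612.16109.

Lambert, M., Chewi, S., Bach, F., Bonnabel, S. and Rigollet, P. (2022). Variational inference via Wasserstein gradient flows. *NeurIPS*.

Modi, C., Margossian, C., Yao, Y., Gower, R., Blei, D. and Saul, L. (2023). Variational inference with Gaussian score matching. *NeurIPS*.

Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 233–257. Academic Press.

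Tyurin, A. (2026). Global convergence of gradient descent for score matching in Gaussian mixtures via reverse Fisher divergence. arXiv:2606.19876.

---

# Supplementary Material

## S1. Preliminary results

The updates commute with the change of variables $\theta\mapsto\Lambda^{1/2}\theta$, so we take $\Lambda=I$ in Sections S1–S4. In these sections, $C$ and $1/c$ denote positive constants bounded by a fixed power of $2\kappa$. They do not depend on $d$, $\eta$, $B$, $\lambda_0$ or the stepsizes, and unnumbered ones may change from line to line. The phrase "for small $\eta$" imposes a condition $\eta\le c$, and it is used finitely many times.

Always $0<\gamma\le1/(2\kappa^2)$. We drop the subscripts of $\gamma_t$ and $F_\gamma$ when convenient. A pair consisting of a vector $v$ and a symmetric matrix $X$ has norm $(\|v\|^2+\|X\|_F^2)^{1/2}$.

We use the following facts from Bhatia et al. (2019). First,

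$$b(A,A')=\min\{\|T-T'\|_F:\ TT^\top=A,\ T'T'^\top=A'\},$$

and $T^\top T'$ is symmetric positive semidefinite for a minimizing pair. Second, on positive definite matrices, $b$ is a Riemannian distance. If $A$ has eigenvalues $a_i$, a tangent vector $X$, written in an eigenbasis of $A$, has squared length $\frac12\sum_{ij}X_{ij}^2/(a_i+a_j)$. Third, for a minimizing pair, $T_s=(1-s)T+sT'$ gives a shortest path $T_sT_s^\top$.

**Lemma S1.**

*(i) For positive semidefinite matrices, $b^2(A+N,A'+N')\le b^2(A,A')+b^2(N,N')$. Also $b(vv^\top,v'v'^\top)\le\|v-v'\|$.*

*(ii) If $A,A'\succeq\alpha I\succ0$, then $b(A,A')\le\|A-A'\|_F/(2\sqrt\alpha)$ and $b(A^{-1},A'^{-1})\le b(A,A')/\alpha$.*

*(iii) Let $\varphi(J)=(1-\gamma)J+\gamma J^{-1}-\gamma\varepsilon I$, where $0\le\varepsilon\le1/(12\kappa)$. If $J,J'\succeq2I/(3\kappa)$, then $\varphi(J)\succeq I/(4\kappa)$ and*

$$b^2(\varphi(J),\varphi(J'))\le(1-3\gamma/4)\,b^2(J,J').$$

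*Proof.* For (i), add independent optimal couplings, and couple $vz$ with $v'z$ for a scalar standard normal $z$.

For (ii), $X=A^{1/2}-A'^{1/2}$ solves $A^{1/2}X+XA'^{1/2}=A-A'$, so $2\sqrt\alpha\|X\|_F\le\|A-A'\|_F$. The second bound follows from $T^{-1}-T'^{-1}=T^{-1}(T'-T)T'^{-1}$.

For (iii), the lower bound follows from $\gamma\le1/2$. Put $\alpha=2/(3\kappa)$ and take a minimizing pair for $J,J'$. The positive semidefinite matrix $T^\top T'$ has singular values at least $\alpha$. Hence $T_s^\top T_s\succeq\alpha I$, and the shortest path has eigenvalues $a_i\ge\alpha$ throughout.

At a point of this path, the derivative of $\varphi$ multiplies $X_{ij}$ by $1-\gamma-\gamma p$, where $p=1/(a_ia_j)$. Since $\gamma p\le9/8\le3(1-\gamma)$,

$$(1-\gamma-\gamma p)^2\le(1-\gamma)(1-\gamma+\gamma p).$$

Also,

$$\varphi(a_i)+\varphi(a_j)=(a_i+a_j)(1-\gamma+\gamma p)-2\gamma\varepsilon\ge(1-\gamma/4)(a_i+a_j)(1-\gamma+\gamma p).$$

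Squared lengths are therefore multiplied by at most $(1-\gamma)/(1-\gamma/4)\le1-3\gamma/4$. ∎

Define the remainders

$$r(\lambda)=m(\lambda)-\nabla f(\mu),\qquad D(\lambda)=\Gamma(\lambda)-H(\mu)\Sigma H(\mu).$$

A prime denotes evaluation at $\lambda'=(\mu',\Omega')$.

**Lemma S2.** *Let $\Omega,\Omega'\succeq I/2$ and $\Delta=\|\mu-\mu'\|+b(\Omega,\Omega')$. Then*

$$\|\Gamma\|\le2\kappa^2,\quad\|D\|\le C\eta,\quad\|m-m'\|+\|\Gamma-\Gamma'\|_F\le C\Delta,\quad\|r-r'\|\le C\eta\Delta.$$

*If $\mu=\mu'$, then also $\|D-D'\|_F\le C\eta\Delta$. Moreover, for every $\Omega\succ0$ and unit vector $v$, we have $v^\top\Gamma v\ge1/(v^\top\Omega v)$.*

*Proof.* By the Cauchy–Schwarz inequality,

$$\|\mathrm{cov}(X,Y)\|^2\le\|\mathrm{cov}X\|\,\|\mathrm{cov}Y\|,\qquad\|\mathrm{cov}(X,Y)\|_F^2\le\mathrm E\|X\|^2\,\|\mathrm{cov}Y\|.$$

Put $g=\nabla f(\theta)$ and $e=g-H(\mu)\theta$. The Gaussian Poincaré inequality, $\mathrm{Var}\,h(\theta)\le\|\Sigma\|\,\mathrm E\|\nabla h(\theta)\|^2$, gives $\|\mathrm{cov}\,g\|\le2\kappa^2$ and $\|\mathrm{cov}\,e\|\le2\eta^2$. The bound on $D$ follows from

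$$D=\mathrm{cov}(e,g)+\mathrm{cov}(H(\mu)\theta,e).$$

Let $\theta_s=\mu_s+V_sz$ with $z\sim\mathrm N(0,I)$. Here $\mu_s$ interpolates linearly between the two means, and $V_s$ between a minimizing pair of factors of $\Sigma,\Sigma'$. Then $V_sV_s^\top\preceq2I$. The derivative $\dot\theta_s$ is Gaussian, and its $L^4$ norm is at most $C\Delta$ by Lemma S1(ii).

Along this path, $\dot g=H(\theta_s)\dot\theta_s$ has $L^2$ norm at most $C\Delta$. This bounds $\dot m$ and $\dot\Gamma$. By (6) and Hölder's inequality, $\{H(\theta_s)-H(\mu_s)\}\dot\theta_s$ has $L^2$ norm at most $C\eta\Delta$. Its mean is $\dot r$, and it equals $\dot e$ when $\mu=\mu'$. In that case each of the four terms of $\dot D$ contains $e$ or $\dot e$, and has Frobenius norm at most $C\eta\Delta$. Integrating in $s$ gives the difference bounds.

Finally, Gaussian integration by parts gives $\mathrm{cov}(v^\top g,v^\top\Omega\theta)=v^\top\mathrm E[H(\theta)]v\ge1$, while $\mathrm{Var}(v^\top\Omega\theta)=v^\top\Omega v$. The last claim follows by Cauchy–Schwarz. ∎

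The function $(1-\gamma)x+\gamma/x$ is at least $(1-\gamma)x+\gamma$ on $(0,1]$, and at least $1$ on $[1,\infty)$. Hence, for $0<\alpha\le1$,

$$\Omega\succeq\alpha I\quad\Longrightarrow\quad F(\lambda)\succeq\{\alpha+\gamma(1-\alpha)\}I. \tag{S1}$$

In particular, $F(\mu,\cdot)$ maps $\mathcal P=\{\Omega:\Omega\succeq2I/3\}$ into itself.

For $\nu\in\mathbb R^d$, let $b_\nu(A,A')=b(\bar A,\bar A')$, where $\bar A=H(\nu)^{-1/2}AH(\nu)^{-1/2}$. Then $\kappa^{-1/2}b\le b_\nu\le b$.

**Lemma S3.** *For small $\eta$, all $\mu,\nu\in\mathbb R^d$ and all $\Omega,\Omega'\in\mathcal P$,*

$$b_\nu^2\big(F(\mu,\Omega),F(\nu,\Omega')\big)\le(1-\gamma/2)\,b_\nu^2(\Omega,\Omega')+C\gamma\|\mu-\nu\|^2.$$

*Proof.* Let $\beta=b_\nu(\Omega,\Omega')$. Take $\varepsilon=C\eta$ so that $N=\bar D(\nu,\Omega')+\varepsilon I\succeq0$. For small $\eta$ we have $\varepsilon\le1/(12\kappa)$. Put $v=H(\nu)^{-1/2}m(\mu,\Omega)$ and $v'=H(\nu)^{-1/2}m(\nu,\Omega')$. Then

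$$\bar F(\nu,\Omega')=\varphi(\bar\Omega')+\gamma v'v'^\top+\gamma N,\qquad
\bar F(\mu,\Omega)=\{\varphi(\bar\Omega)+\gamma vv^\top+\gamma N\}+\gamma\bar X,$$

where $X=\Gamma(\mu,\Omega)-\Gamma(\nu,\Omega)+D(\nu,\Omega)-D(\nu,\Omega')$.

By Lemma S2, $\|v-v'\|+\|\bar X\|_F\le C(\|\mu-\nu\|+\eta\beta)$. Both $\bar F(\mu,\Omega)$ and the matrix in braces dominate $I/(4\kappa)$. By Lemma S1 and the triangle inequality, the required distance is at most

$$\{(1-3\gamma/4)\beta^2+\gamma x^2\}^{1/2}+\gamma x,\qquad x=C(\|\mu-\nu\|+\eta\beta).$$

Using $2x\beta\le\beta^2/8+8x^2$, its square is at most $(1-5\gamma/8)\beta^2+12\gamma x^2$. This gives the claim for small $\eta$. ∎

## S2. Proof of Theorem 1(i)

By Lemma S3, $F(\nu,\cdot)$ is a contraction of the complete metric space $(\mathcal P,b_\nu)$. Its fixed point $\hat\Omega(\nu)$ is the only solution in $\mathcal P$ of $\Omega=\Gamma+mm^\top$ with mean $\nu$, so it does not depend on $\gamma$. Applying Lemma S3 to two such points gives

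$$b(\hat\Omega(\mu),\hat\Omega(\nu))\le C\|\mu-\nu\|.$$

Hence $\hat r(\mu)=r(\mu,\hat\Omega(\mu))$ is $C\eta$-Lipschitz. Put $\hat m(\mu)=m(\mu,\hat\Omega(\mu))=\nabla f(\mu)+\hat r(\mu)$. The map $\mu\mapsto\mu-\hat m(\mu)/\kappa$ has Lipschitz constant at most $1-(1-C\eta)/\kappa$. For small $\eta$, it follows that $\hat m$ has a unique zero $\mu_*$.

Then $\lambda_*=(\mu_*,\hat\Omega(\mu_*))$ solves (4). By the last part of Lemma S2, any solution of (4) has $\Omega\succeq I$. It therefore equals $\lambda_*$.

Finally, $J=H(\mu_*)^{-1/2}\Omega_*H(\mu_*)^{-1/2}$ satisfies $\|J-J^{-1}\|\le\|D(\lambda_*)\|\le C\eta$. Since $|x-1|\le|x-1/x|$ for $x>0$, we obtain $\|\Omega_*-H(\mu_*)\|\le C\eta$. ∎

## S3. Proof of Theorem 1(ii)

We prove a version that tolerates errors in the updates, as this is needed for Theorem 2.

**Lemma S4.** *For small $\eta$, there are constants $c_0\le1/6$, $c_1\le1/4$ and $C_1$ with the following property. Let $\Omega_0\in\mathcal P$ and $L\ge1+\mathcal E(\lambda_0)$. Suppose that, for $t<n$,*

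$$\lambda_{t+1}=\Phi_{\gamma_t}(\lambda_t)+\gamma_te_t,\qquad\|e_t\|\le\zeta_t\le c_0/L.$$

*Then, for $t\le n$, we have $\Omega_t\in\mathcal P$, $\mathcal E(\lambda_t)\le CL$ and $\mathcal E(\lambda_t)^2\le C(A_t+S_t)$, where*

$$A_t=L^2e^{-2c_1(\tau_t-C_1L^2)_+},\qquad S_0=0,\quad S_{t+1}=(1-2c_1\gamma_t)S_t+\gamma_t\zeta_t^2/2.$$

*Proof.* By (S1), $\Omega_t\in\mathcal P$ throughout. Write

$$m_t=m(\lambda_t),\qquad M_t=F(\lambda_t)^{-1}\preceq3I/2,\qquad y_t=M_tm_t.$$

**Step 1: the precision tracks $\hat\Omega(\mu_t)$.** Define

$$Q_0=L,\qquad Q_{t+1}=(1-\gamma/4)Q_t+\|\mu_{t+1}-\mu_t\|+\gamma\zeta_t.$$

We claim that, for a large enough $C_2\ge1$,

$$b_\nu(\Omega_t,\hat\Omega(\nu))\le C_2(Q_t+\|\mu_t-\nu\|)\quad\text{for all }\nu.$$

For $t=0$, this follows from the Lipschitz property of $\hat\Omega$. Assume it at time $t$, and put $x=\|\mu_t-\nu\|$. Take $C_2^2$ to be at least twice the constant in Lemma S3. That lemma, Lemma S1(ii) and Minkowski's inequality give

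$$\begin{aligned}b_\nu(\Omega_{t+1},\hat\Omega(\nu))&\le C_2\{(1-\gamma/2)(Q_t+x)^2+(\gamma/2)x^2\}^{1/2}+\gamma\zeta_t\\&\le C_2\{(1-\gamma/4)Q_t+x+\gamma\zeta_t\}.\end{aligned}$$

Since $x\le\|\mu_{t+1}-\nu\|+\|\mu_{t+1}-\mu_t\|$, the claim follows. Taking $\nu=\mu_*$ and $\nu=\mu_t$, and using Lemma S2, we obtain

$$\mathcal E(\lambda_t)\le C(Q_t+\|\mu_t-\mu_*\|),\qquad\|m_t-\hat m(\mu_t)\|\le C\eta Q_t. \tag{S2}$$

**Step 2: moving averages of the gradient.** Let $w_0=0$, $a_0=\nabla f(\mu_0)-m_0$ and

$$w_{t+1}=(1-\gamma)w_t+\gamma m_t,\qquad a_{t+1}=(1-\gamma)a_t+\gamma\nabla f(\mu_t).$$

The vector $\ell_t=\hat r(\mu_t)-w_t+a_t$ satisfies $\ell_0=\hat m(\mu_0)-m_0$ and

$$\ell_{t+1}=(1-\gamma)\ell_t+\gamma\{\hat m(\mu_t)-m_t\}+\{\hat r(\mu_{t+1})-\hat r(\mu_t)\}.$$

For some constant $C'$, the two terms in braces have norms at most $C'\eta Q_t$ and $C'\eta\|\mu_{t+1}-\mu_t\|$. Induction gives $\|\ell_t\|\le2C'\eta Q_t$. Together with (S2), this yields

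$$\|(m_t-w_t)-(\nabla f(\mu_t)-a_t)\|\le C\eta Q_t. \tag{S3}$$

Now put $P_t=\Omega_t-w_tw_t^\top$ and $P_t^+=F(\lambda_t)-w_{t+1}w_{t+1}^\top$. Expanding the outer products,

$$P_t^+=(1-\gamma)P_t+\gamma\Gamma(\lambda_t)+\gamma(1-\gamma)(m_t-w_t)(m_t-w_t)^\top,\qquad\|P_{t+1}-P_t^+\|\le\gamma\zeta_t. \tag{S4}$$

By induction, $P_t\succeq-I/3$ and $P_t^+\succeq-I/3$. Therefore $w_{t+1}w_{t+1}^\top\preceq\frac32F(\lambda_t)$, and

$$\omega_t:=\min\{\|M_tw_{t+1}\|,\|y_t\|\}\le3/2.$$

**Step 3: the lag of the averages becomes bounded.** Define

$$u(\mu,a)=\Big[f(\mu)-a^\top\mu-\min_\theta\{f(\theta)-a^\top\theta\}\Big]^{1/2}.$$

By (5),

$$\|\nabla f(\mu)-a\|/\sqrt{2\kappa}\le u(\mu,a)\le\|\nabla f(\mu)-a\|/\sqrt2.$$

In particular, $u$ is $\sqrt\kappa$-Lipschitz in $\mu$. Also $u^2$ is convex in $a$. Since $\gamma\kappa\|M_t\|\le1$, Taylor's theorem gives, for every $v$,

$$u^2(\mu-\gamma M_tv,a)\le u^2(\mu,a)-\gamma(\nabla f(\mu)-a)^\top M_tv+\tfrac\gamma2v^\top M_tv. \tag{S5}$$

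Let $u_t=u(\mu_t,a_t)$ and $v_t=\nabla f(\mu_t)-a_{t+1}$. Then $\|v_t\|\le Cu_t$, and convexity gives $u^2(\mu_t,a_{t+1})\le(1-\gamma)u_t^2$. Multiplying the vector in (S3) by $(1-\gamma)M_t$ shows that

$$\|y_t-M_tw_{t+1}-M_tv_t\|\le C\eta Q_t.$$

Thus $\|y_t-M_tv\|\le\omega_t+C\eta Q_t$ for one of the two choices $v=v_t$ and $v=0$. For either choice, (S5) gives $u(\mu_t-\gamma M_tv,a_{t+1})\le u(\mu_t,a_{t+1})$. Consequently,

$$u_{t+1}\le(1-\gamma/2)u_t+C\gamma(\omega_t+\eta Q_t+\zeta_t),\qquad\|y_t\|\le C_3(u_t+\omega_t+\eta Q_t), \tag{S6}$$

with $C_3\ge1$. Also $Q_{t+1}\le(1-\gamma/4)Q_t+\gamma\|y_t\|+2\gamma\zeta_t$. For small $\eta$, the combination $Z_t=Q_t+4C_3u_t$ therefore satisfies

$$Z_{t+1}\le(1-\gamma/8)Z_t+C\gamma(\omega_t+\zeta_t). \tag{S7}$$

Lemma S2 gives $\|m_0\|\le CL$, so $Z_0\le CL$. As $\omega_t\le3/2$, it follows that $Z_t\le C(1+Le^{-\tau_t/8})$.

By (S3), $\|m_t-w_t\|\le CZ_t$. Also $\|P_0\|\le(\|\Omega_*\|^{1/2}+L)^2\le CL^2$. Induction in (S4) now gives $\|P_t\|\le C(1+L^2e^{-\tau_t/4})$.

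Let $t_1$ be the first index with $\tau_{t_1}\ge8\log L$. Summing the bound on $\|y_t\|$ in (S6), and using (S2), gives $\mathcal E(\lambda_t)\le CL$ for $t\le t_1$. For $t\ge t_1$, the preceding bounds give

$$Z_t\le C,\qquad\|P_t^+\|\le C,\qquad\|w_{t+1}-\hat m(\mu_t)\|\le C. \tag{S8}$$

**Step 4: descent of the mean.** Let $t\ge t_1$, and put

$$R_t=u(\mu_t,\nabla f(\mu_*)),\qquad\hat m_t=\hat m(\mu_t),\qquad\psi(x)=\frac x{1+x^2}.$$

Since $\hat m(\mu_*)=0$,

$$\|\hat m_t-\{\nabla f(\mu_t)-\nabla f(\mu_*)\}\|\le C\eta\|\mu_t-\mu_*\|. \tag{S9}$$

For small $\eta$, the quantities $R_t$, $\|\hat m_t\|$ and $\|\mu_t-\mu_*\|$ are thus within a factor $C$ of each other.

We claim that

$$\omega_t\le C\{\psi(R_t)+\eta Q_t\}. \tag{S10}$$

If $R_t$ exceeds a sufficiently large constant, then $\|w_{t+1}\|\ge cR_t$ by (S8). The identity $M_tw_{t+1}w_{t+1}^\top=I-M_tP_t^+$ then gives $\|M_tw_{t+1}\|\le C/R_t\le C\psi(R_t)$. Otherwise $R_t\le C\psi(R_t)$, and (S2) gives $\|y_t\|\le C(R_t+\eta Q_t)$. This proves (S10).

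By (S8), $\|F(\lambda_t)\|\le C(1+R_t^2)$, so $\hat m_t^\top M_t\hat m_t\ge cR_t\psi(R_t)$. By (S2), (S6) and (S10), $\|M_t\hat m_t\|\le C\{Z_t+\psi(R_t)\}$. Applying (S5) with $v=\hat m_t$, and using (S9), we obtain

$$u^2\big(\mu_t-\gamma M_t\hat m_t,\nabla f(\mu_*)\big)\le R_t^2-c\gamma R_t\psi(R_t)+C\gamma\eta R_t\{Z_t+\psi(R_t)\}.$$

Take square roots, using $\sqrt{R^2+Rx}\le R+x/2$ for $R>0$. If $R_t=0$, the left side is zero. The point $\mu_{t+1}$ is within $C\gamma(\eta Q_t+\zeta_t)$ of $\mu_t-\gamma M_t\hat m_t$. For small $\eta$ we conclude that

$$R_{t+1}\le R_t-c\gamma\psi(R_t)+C\gamma(\eta Z_t+\zeta_t).$$

From (S7) and (S10), again for small $\eta$,

$$Z_{t+1}\le(1-\gamma/16)Z_t+C\gamma\{\psi(R_t)+\zeta_t\}.$$

Let $U_t=R_t+c_2Z_t$. First choose $c_2\le1$ so that the second inequality uses at most half of the decrease $c\gamma\psi(R_t)$ in the first. Then take $\eta$ so small that $C\eta\le c_2/32$. As $\psi$ is 1-Lipschitz, $\psi(U_t)\le\psi(R_t)+c_2Z_t$. Hence, for some $c_3\le1$ and $C_4$,

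$$U_{t+1}\le U_t-c_3\gamma\psi(U_t)+C_4\gamma\zeta_t. \tag{S11}$$

**Step 5: solving the scalar recursion.** We have $U_{t_1}\le C_5L$ with $C_5\ge1$. Take $c_0=\min\{1/6,\ c_3/(4C_4C_5)\}$, so that $C_4\zeta_t\le c_3\psi(C_5L)/2$.

While $1\le U_t\le C_5L$, (S11) gives $U_{t+1}\le U_t-c_3\gamma/(4U_t)$, and hence $U_{t+1}^2\le U_t^2-c_3\gamma/4$. Thus $U_t$ enters $[0,1]$ at an index with $\tau_t\le C_1L^2$, unless the horizon $n$ comes first.

Once $U_t\le1$, we have $U_{t+1}\le(1-c_3\gamma/2)U_t+C_4\gamma\zeta_t\le1$. By convexity of the square,

$$U_{t+1}^2\le(1-c_3\gamma/2)U_t^2+C\gamma\zeta_t^2.$$

Since $\mathcal E(\lambda_t)\le CU_t$ by (S2), the lemma holds with $c_1=c_3/4$. ∎

**Arbitrary initial covariance.** Suppose the smallest eigenvalue $\alpha$ of $\Omega_0$ is below $2/3$, and $\zeta_t\le1/6$. By (S1), the smallest eigenvalue of $\Omega_t$ grows by at least $\gamma_t/6$ per step until $\Omega_t\in\mathcal P$. This occurs at an index with $\tau_t\le9/2$.

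For $\Omega\succeq\alpha I$, we have $\|m(\lambda)\|\le\|\nabla f(\mu)\|+\kappa\sqrt{d/\alpha}$ and $\|\Gamma\|\le\kappa^2/\alpha$. By the discrete Gronwall inequality, the iterates up to that index lie in a bounded set that depends only on the target and $\lambda_0$.

Let $L-1$ bound $\mathcal E$ on this set, and apply Lemma S4 from that index. Its conclusions then hold from time zero, with $C_1$ increased by 5 and with $\Omega_t\succeq\alpha I$ in place of $\Omega_t\in\mathcal P$.

Taking $\zeta_t=0$ proves Theorem 1(ii). ∎

## S4. Proof of Theorem 2

First suppose $\Omega_0\in\mathcal P$, and let $L=1+\mathcal E(\lambda_0)$. Let

$$\mathcal K=\{\lambda:\Omega\succeq I/2,\ \mathcal E(\lambda)\le C_6L\},$$

with $C_6$ so large that $\mathcal K$ contains every point within distance $1/12$ of an iterate in Lemma S4. On $\mathcal K$ we have $\|m\|\le CL$ and $F\succeq I/2$. By Lemmas S1(ii) and S2, the drift

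$$G_\gamma(\lambda)=\{\Phi_\gamma(\lambda)-\lambda\}/\gamma=(-F^{-1}m,\ \Gamma+mm^\top-\Omega)$$

is $CL^2$-Lipschitz on $\mathcal K$.

**Variance of the batch averages.** Let $\lambda\in\mathcal K$, and let $T,T_*$ be a minimizing pair for $\Omega,\Omega_*$. Generate a sample as $\theta=\mu+T^{-\top}z$, so that $g=\nabla f(\theta)$ and $\tilde g=Tz$. With $x=T_*^{-\top}z$,

$$\begin{aligned}g-\tilde g={}&\{\nabla f(\theta)-\nabla f(\mu_*+x)-(T-T_*)z\}\\&+\{\nabla f(\mu_*+x)-\nabla f(\mu_*)-H(\mu_*)x\}+\nabla f(\mu_*)+(H(\mu_*)-\Omega_*)x.\end{aligned}$$

The first term in braces has $L^4$ norm at most $C\mathcal E(\lambda)$. The second has norm at most

$$\|x\|\int_0^1\|H(\mu_*+sx)-H(\mu_*)\|\,ds,$$

and the integral has $L^4$ norm at most $\eta$. The mean of this second term is $-\nabla f(\mu_*)$, so $\|\nabla f(\mu_*)\|\le C\eta\sqrt d$. The last term has norm at most $C\eta\|x\|$ by Section S2.

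The $L^8$ norms of $\|x\|$ and $W=1+\|g\|+\|\tilde g\|$ are at most $C\sqrt d$ and $CL\sqrt d$. Also $gg^\top-\tilde g\tilde g^\top=(g-\tilde g)g^\top+\tilde g(g-\tilde g)^\top$. Let $\xi$ and $\Xi$ be the centered batch averages of $g-\tilde g$ and $gg^\top-\tilde g\tilde g^\top$. Hölder's inequality gives

$$\mathsf v(\lambda):=\mathrm E\|(\xi,\Xi)\|^2\le\frac1B\mathrm E\big[\|g-\tilde g\|^2W^2\big]\le\frac{CdL^2}B\{\mathcal E(\lambda)^2+d\eta^2\}. \tag{S12}$$

**One stochastic step.** Update (2) produces the precision $F+\gamma\Xi$ and the mean $\mu-\gamma(F+\gamma\Xi)^{-1}(m+\xi)$. Put $M=F^{-1}$. Let $\tilde M=(F+\gamma\Xi)^{-1}$ if $\gamma\|\Xi\|_F\le1/4$, and $\tilde M=M$ otherwise. In both cases,

$$\|\tilde M\|\le4,\qquad\|\tilde M-M\|\le C\gamma\|\Xi\|_F,\qquad\|\tilde M-M+\gamma M\Xi M\|\le C\gamma^2\|\Xi\|_F^2.$$

Since $\xi$ and $\Xi$ are centered, $\chi=(Mm-\tilde M(m+\xi),\ \Xi)$ satisfies

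$$\mathrm E\|\chi\|^2\le CL^2\mathsf v(\lambda),\qquad\|\mathrm E\chi\|\le C\gamma L\mathsf v(\lambda). \tag{S13}$$

We analyze the recursion $\lambda_{t+1}=\Phi_{\gamma_t}(\lambda_t)+\gamma_t\chi_t$. It agrees with (2) as long as $\gamma_t\|\Xi_t\|_F\le1/4$.

**Averaging the noise.** We use the perturbed state device of stochastic approximation (Kushner and Yin, 2003). Let

$$N_0=0,\qquad N_{t+1}=(1-\gamma)N_t+\gamma\chi_t,\qquad\tilde\lambda_t=\lambda_t-N_t.$$

Then

$$\tilde\lambda_{t+1}=\Phi_\gamma(\tilde\lambda_t)+\gamma e_t,\qquad e_t=G_\gamma(\lambda_t)-G_\gamma(\tilde\lambda_t)+N_t.$$

If $\lambda_t,\tilde\lambda_t\in\mathcal K$, then $\|e_t\|\le\zeta_t:=C_7L^2\|N_t\|$ for a suitable $C_7\ge2$. Let $\sigma$ be the first index with $\zeta_t>c_0/L$.

For $t<\sigma$ we have $\|N_t\|\le1/12$. By induction and Lemma S4, $\lambda_t$ and $\tilde\lambda_t$ lie in $\mathcal K$, and

$$\mathcal E(\lambda_t)^2\le C(A_t+Y_t),\qquad Y_t=S_t+\zeta_t^2. \tag{S14}$$

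If $t+1<\sigma$, then $\gamma_t\|\Xi_t\|_F\le\|N_{t+1}\|+\|N_t\|\le1/6$. The iterates before $\sigma$ are therefore exactly those of (2).

Let $\mathrm E_t$ denote expectation given the first $t$ batches. On $\{t<\sigma\}$, (S13) gives

$$\mathrm E_t\|N_{t+1}\|^2\le(1-\gamma)\|N_t\|^2+C\gamma^2L^2\mathsf v(\lambda_t).$$

Combining this with (S12) and (S14), and using $2c_1\le1/2$,

$$\mathrm E_tY_{t+1}\le(1-2c_1\gamma)Y_t+\frac{\gamma^2K_0}B(A_t+Y_t+d\eta^2),\qquad K_0=CdL^8.$$

If $2\bar\rho K_0/B>c_1$, then the right side of (7) exceeds one, and the theorem holds with $\sigma=0$. Otherwise,

$$\mathrm E_tY_{t+1}\le(1-c_1\gamma_t)Y_t+\frac{\gamma_t^2K_0}B(A_t+d\eta^2)\quad\text{on }\{t<\sigma\}. \tag{S15}$$

**Conclusion.** We have $Y_0=0$, $\sum_t\gamma_tA_t\le CL^4$, and $Y_\sigma\ge c_0^2/L^2$ when $\sigma$ is finite. Sum (S15) and apply Markov's inequality to $Y_{\min(t,\sigma)}$. This gives (7) with $K=CL^6K_0$, which is at most $C_\kappa dL^{14}$.

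Iterating (S15) gives

$$\mathrm E[Y_t1_{\{t<\sigma\}}]\le\frac{K_0}B\sum_{s<t}\gamma_s^2(A_s+d\eta^2)e^{-c_1(\tau_t-\tau_{s+1})}.$$

Here $\gamma_sK_0/B\le c_1$. Since $A_s$ decays at rate $2c_1$, comparison with an integral bounds the terms containing $A_s$ by $CL^2e^{-c_1(\tau_t-C_1L^2)_+}$. With (S14), this proves (8).

For the last claim, we use the following case of the theorem of Robbins and Siegmund (1971). Suppose nonnegative adapted variables satisfy $\mathrm E_tX_{t+1}\le(1-c\gamma_t)X_t+z_t$, with deterministic $z_t\ge0$ and $\sum z_t<\infty$. Then, almost surely, $X_t$ converges and $\sum\gamma_tX_t<\infty$. Apply this to $X_t=Y_t1_{\{t<\sigma\}}$. As $\tau_t\to\infty$, the limit is zero, and (S14) gives $\lambda_t\to\lambda_*$ on $\{\sigma=\infty\}$.

For a general $\Omega_0$, use $\alpha$ and $L$ from the end of Section S3. Replace the thresholds $1/2$, $1/4$ and $1/12$ above by $\alpha/2$, $\alpha/4$ and $\alpha/12$. The Lipschitz bounds for $m$ and $\Gamma$ in Lemma S2 do not use (6), so they hold on the new $\mathcal K$ with constants depending on $\alpha$. The same is true of (S12), whose proof uses (6) only at $\lambda_*$, and of (S13). Enlarge $C_7$ so that $\|N_t\|\le\alpha/12$ and $\mathcal E(\lambda_t)\le\mathcal E(\tilde\lambda_t)+\zeta_t$ for $t<\sigma$. Then (S14) is unchanged, and only $K_0$ and $K$ are affected. ∎

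## S5. Proof of Theorem 3

Let $d=2$. We construct a target that is even in $\theta_1$, together with a solution of (4) having $\mu_1\ne0$. Its reflection is then a second solution. Appending independent standard normal coordinates covers $d>2$.

Let $(u,v,c_1,c_2)$ range over the box $[1/2,1]\times[2.9,3.1]\times[1/2,2]^2$. For large $k$, put $s=u/k$. Let $q$ be the Gaussian with mean $(vs,0)^\top$, unit variances and correlation $s$. Define

$$f(\theta)=k^{-2}e^{-3\theta_2}\cosh\theta_1+c_1W(\theta)+c_2\theta_2^2/2,\qquad W(\theta)=e^{-\theta_2}\cosh(k\theta_1)/Z,$$

where $Z>0$ is chosen so that $\mathrm E_q(\partial_1W)^2=1$.

Weighting $q$ by $e^{-j\theta_2}$ gives total mass $e^{j^2/2}$ and changes the law of $\theta_1$ to $\mathrm N((v-j)s,1)$. Therefore

$$Z^2=\tfrac12k^2e^2\big[e^{2k^2}\cosh\{2(v-2)u\}-1\big].$$

The same calculation shows that, uniformly on the box as $k\to\infty$,

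$$\mathrm E_q(\partial_2W)^2=O(k^{-2}),\qquad k\,\mathrm E_q(\partial_1W\,\partial_2W)\to-\tanh\{2(v-2)u\},$$

and that $\nabla W$ has $L^{3/2}$ norm $O(e^{-k^2/4})$. In particular, $\mathrm E_q\nabla W$ and $\mathrm E_q(\theta_2\nabla W)$ are exponentially small.

The gradient of the first term of $f$ has $L^2$ norm $O(k^{-2})$, and its first component has mean $k^{-2}e^5\sinh\{(v-3)s\}$. It follows that, uniformly,

$$\begin{aligned}
k(\Gamma_{12}+s\Gamma_{11})&\to c_1^2\big[u-\tanh\{2(v-2)u\}\big],&k^3m_1&\to e^5u(v-3),\\
\Gamma_{11}-(1-s^2)^{-1}&\to c_1^2-1,&\Gamma_{22}-(1-s^2)^{-1}&\to c_2^2-1.
\end{aligned}$$

These four limits are strictly negative on the lower face, and strictly positive on the upper face, of $u$, $v$, $c_1$ and $c_2$ respectively. For the first limit this uses $\tanh(0.9)>1/2$. Fix $k$ so large that the four functions themselves have these signs.

Next we enforce (5), keeping $Z$ unchanged. The first two terms of $f$ are positive combinations of exponentials of linear forms. Replace the exponential function beyond $N$ by its second order Taylor polynomial at $N$, and add $\theta_1^2/N$. The new $f$ is twice continuously differentiable, even in $\theta_1$ and strongly convex, and its Hessian is bounded. The modified exponential has derivative between $0$ and $e^x$. By dominated convergence, $m$ and $\Gamma$ converge uniformly on the box as $N\to\infty$, so the signs persist for large $N$.

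The Poincaré–Miranda theorem states that a continuous map on a box has a zero if its $i$th component has opposite signs on the two faces of the $i$th coordinate, for each $i$ (Kulpa, 1997). At such a zero,

$$m_1=0,\qquad\Gamma=\frac1{1-s^2}\begin{pmatrix}1&-s\\-s&1\end{pmatrix}=\Omega.$$

Subtracting $m_2\theta_2$ from $f$ makes $m=0$, without changing $\Gamma$, the Hessian or the symmetry. Thus $q$ solves (4), and $\mu_1=vs>0$. ∎

## S6. Proof of Theorem 4

In this section, constants may depend on $\nu,\Lambda,\mathcal S,x_0,r$ and $\alpha$.

By the assumption on $\mathcal S$, $TT^\top\in\mathcal L$ whenever $T$ is supported on $\mathcal S$. Conversely, the recursion $T_{ij}=(\Omega_{ij}-\sum_{k<j}T_{ik}T_{jk})/T_{jj}$ shows that the Cholesky factor of a positive definite $\Omega\in\mathcal L$ is supported on $\mathcal S$. Hence $x\mapsto(\mu,\Omega)$ is a diffeomorphism onto $\mathbb R^d\times\{\Omega\in\mathcal L:\Omega\succ0\}$.

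**Gaussian target.** Let $G(x)$ be the expected gradient in (9) when the target is $\mathrm N(\nu,\Lambda^{-1})$. Denote its mean and Cholesky blocks by $G_\mu$ and $G_T$. Put $\epsilon=\mu-\nu$ and $A=T^{-1}\Lambda T^{-\top}$.

From (1), $G_\mu=2\Lambda\epsilon$, and the expected differential of $\hat S_t$ in $\Omega$ is

$$\mathrm{tr}\{\Lambda(\Sigma+\epsilon\epsilon^\top)\Lambda\,d\Sigma\}+\mathrm{tr}(\Sigma\,d\Omega).$$

This is also the differential in $\Omega$ of

$$\mathcal V(x)=\tfrac12\mathrm{tr}(A^2-I)-\log\det A+\epsilon^\top\Lambda\Sigma\Lambda\epsilon\ \ge0.$$

So $G_T$ is the gradient of $\mathcal V$ in the Cholesky parameters.

Since $\|\Sigma\|\le C\|A\|\le C(1+\mathcal V)$, there is a constant $C_\Lambda$ with $\|\nabla_\mu\log(1+\mathcal V)\|\le C_\Lambda\|G_\mu\|$ everywhere. Define

$$\Psi=\log(1+\mathcal V)+(1+rC_\Lambda)\,\epsilon^\top\Lambda\epsilon.$$

For every diagonal $\mathsf R$ with entries in $[\rho/r,\rho]$,

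$$\nabla\Psi^\top\mathsf RG\ge\frac\rho r\Big(\frac{\|G_T\|^2}{1+\mathcal V}+\|G_\mu\|^2\Big). \tag{S16}$$

Let $\ell=\{\Psi(x_0)+1\}/\alpha$. The set $\mathcal K=\{\Psi\le\ell\}$ is compact, because $\epsilon$, $A$ and $A^{-1}$ are bounded on it. On $\mathcal K$, the three quantities $\Psi$, $\|x-x_*\|^2$ and $\|\epsilon\|^2+\|A-I\|_F^2$ are within constant factors of each other.

The direction $d\Omega=\Omega-\Lambda$ belongs to $\mathcal L$. Along it, the first two terms of $\mathcal V$ have derivative

$$\mathrm{tr}\{(I-A^2)(I-A)\}\ge\|I-A\|_F^2.$$

On $\mathcal K$, the corresponding direction in $x$ has norm at most $C\|I-A\|_F$. Hence $\|G_T\|\ge c\|I-A\|_F-C\|\epsilon\|$, and so $\|G\|\ge c\|x-x_*\|$. By (S16), $\nabla\Psi^\top\mathsf RG\ge c\rho\Psi$ on $\mathcal K$. The lower bound on $\|G\|$ also shows that the Jacobian $J$ of $G$ at $x_*$ is invertible.

**Non-Gaussian target.** We have $\|\nabla f(\theta)-\Lambda(\theta-\nu)\|\le\delta\|\theta-\nu\|$. The gradient from a single sample $\theta=\mu+T^{-\top}z$ is a quadratic polynomial in $z$ and $\nabla f(\theta)$, with coefficients that are smooth in $x$. Fix a ball containing $\mathcal K$ in its interior, and let $\delta\le1$. On this ball, the gradient and its derivative in $x$ differ from their Gaussian counterparts by at most $C\delta(1+\|z\|^2)$.

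The expected gradient $G_f$ is therefore within $C\delta$ of $G$ in the $C^1$ norm. For small $\delta_0$, the map $x\mapsto x-J^{-1}G_f(x)$ is a contraction of a small ball around $x_*$. Thus $G_f$ has a zero $x_f=x_*+s$ with $\|s\|\le C\delta$.

The function $G_f(x+s)-G(x)$ vanishes at $x_*$ and has derivative $O(\delta)$. Its norm is thus at most $C\delta\|x-x_*\|$. Also $\|\nabla\Psi\|\le C\|x-x_*\|$ on $\mathcal K$. For small $\delta_0$ and $x\in\mathcal K$, it follows that

$$\nabla\Psi(x)^\top\mathsf RG_f(x+s)\ge c\rho\Psi(x).$$

For the Gaussian target, the single sample gradient vanishes identically at $x_*$. Hence the batch gradient at $x+s$ has second moment at most $C\{\Psi(x)+\delta^2\}$, for every $B$.

**Stochastic updates.** Let $\chi$ be smooth and nondecreasing, equal to the identity on $[0,\ell]$ and constant on $[\ell+1,\infty)$. Then $\chi\circ\Psi$ has a bounded Hessian. Put $X_t=\chi(\Psi(x_t-s))$, and let $\sigma$ be the first index with $X_t>\ell$.

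The matrix $\mathsf R_t$ is known before the current batch is drawn. On $\{t<\sigma\}$, Taylor's theorem therefore gives, for small $\bar\rho$,

$$\mathrm E_tX_{t+1}\le X_t-c\rho_tX_t+C\rho_t^2(X_t+\delta^2)\le(1-c\rho_t/2)X_t+C\delta^2\rho_t^2.$$

For small $\delta_0$, we have $X_0\le\Psi(x_0)+1=\alpha\ell$. Markov's inequality for $X_{\min(t,\sigma)}$ gives the probability bound. Iterating the last display, and using $\|x_t-x_f\|^2\le CX_t$ for $t<\sigma$, gives the mean square bound. Almost sure convergence follows from the Robbins–Siegmund theorem, as in Section S4. ∎
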